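# A Short Proof of Converse Duality for Nondifferentiable Multiobjective Variational Problems with Higher Order Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wolfe type converse duality theorem of Husain, Ahmed and Mattoo is proved, in corrected form, without Fritz John conditions. As printed the theorem is false. Its nondegeneracy hypothesis omits two terms of the linearized Euler equation, and the space in its closed range hypothesis cannot be arbitrary. We restore the terms and take the space of the integrated Euler equation. Under the remaining original assumptions (twice continuously differentiable data, closed range, pseudoinvexity), an efficient dual solution is shown to minimize a positively weighted sum of the primal objectives. The proof rests on the implicit function theorem and one maximization over a simplex.

**2020 Mathematics Subject Classifications:** Primary 90C29, Secondary 90C46, 49N15.

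**Key Words and Phrases:** Variational problem; Wolfe type vector dual; Converse duality; Pseudoinvexity; Efficiency.

## 1. Introduction

Converse duality in nonlinear programming goes back to Hanson [4], Huard [5] and Mangasarian [10]. The idea of regarding the primal variable as a function of the multipliers belongs to that early work. Craven and Mond [3] later approached the result through Fritz John conditions. Mond and Hanson [11] developed duality for variational problems, Chandra, Craven and Husain [2] admitted the square root of a quadratic form in the objective, and Kim and Kim [9] treated several such objectives.

In [6], Husain, Ahmed and Mattoo allowed second derivatives in the integrands. Their Theorem 4.3, presented as a correction of a theorem in [9], asserts that an efficient solution of the Wolfe type dual is efficient for the primal problem. Its proof applies an infinite dimensional Fritz John theorem to the dual, takes the new multipliers to be piecewise smooth, and analyses them one by one. Subsequently, Husain and Mattoo [7] used the same method for a mixed type dual. We know of no proof by another method.

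In this paper we argue directly. If the multipliers of a dual solution are not the best ones for its trajectory, we move them slightly and solve the Euler equation again. For one objective this is the classical idea. For several objectives, the displacement of the trajectory may lower some of them. Our contribution is Theorem 3.1, which chooses the weights so that none is lowered. Adjusting weights in this way is reminiscent of Negishi's method in welfare economics [12], but no fixed point theorem is needed.

The printed Theorem 4.3 of [6] cannot be proved, since it fails even for a convex quadratic problem. We make two amendments: we complete the differential operator in its hypothesis (H₃), and we specify the Banach space which its hypothesis (H₁) leaves open. Examples 4.1 and 4.2 show that neither amendment can be omitted. The amended hypotheses imply that the Hessian of the Lagrangian with respect to $\ddot x$ is nonsingular along the solution. No constraint qualification or independence of the objective gradients is assumed. The strong duality and Mond-Weir type theorems of [6] are not considered here.

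## 2. Pre-requisites

Let $I=[a,b]$ and $D=d/dt$. For vectors, $\leqq$ and $<$ are understood componentwise. The unit vectors of $R^p$ are $e_1,\dots,e_p$, and $e$ is their sum. A function is *piecewise* $C^k$ if, for some finite partition of $I$, its restriction to each open subinterval has a $C^k$ extension to the closure. At a partition point, constraints refer to one-sided values.

Let $K$ be the space of $C^1$, piecewise $C^2$ functions $x:I\to R^n$ with
$$x(a)=x(b)=0,\qquad \dot x(a)=\dot x(b)=0,$$
normed by $\|x\|=\|x\|_\infty+\|\dot x\|_\infty+\|\ddot x\|_\infty$. We abbreviate $\phi(t,x(t),\dot x(t),\ddot x(t))$ to $\phi[x]$. The primal problem is

**(VP)** Minimize $J(x)=(J^1(x),\dots,J^p(x))$, where
$$J^i(x)=\int_I\Big(f^i[x]+(x^TB^ix)^{1/2}\Big)\,dt,$$
subject to $x\in K$ and $g[x]\leqq0$ on $I$.

Here $f^i$ and $g$ are continuously differentiable, with values in $R$ and $R^m$. Each $B^i(t)$ is a symmetric positive semidefinite matrix depending continuously on $t$. By the Schwarz inequality,
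$$x^TB^iz\le (x^TB^ix)^{1/2}\quad\text{whenever } z^TB^iz\le1. \tag{2.1}$$

**Definition 2.1 (Efficiency).** A feasible point of a vector problem is *efficient* if no feasible point is at least as good in every objective and better in one.

**Definition 2.2 (Pseudoinvexity).** A differentiable functional $\Lambda$ on $K$ is *pseudoinvex* if there is a map $\eta:K\times K\to K$ such that $\Lambda'(u)\eta(x,u)\ge0$ implies $\Lambda(x)\ge\Lambda(u)$.

We use only the immediate and well known consequence that every stationary point of $\Lambda$ is a global minimizer (compare [1]). We also need a standard fact on compact perturbations.

**Lemma 2.1** ([8, Chapter IV, Theorem 5.26]). *Let $T$ and $C$ be bounded operators between two Banach spaces, with $C$ compact. If $T$ has closed range of finite codimension, then $T+C$ has closed range. If $T$ is Fredholm, then $T+C$ is Fredholm with the same index.*

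## 3. Optimality

The following elementary result supplies the necessary condition for dual efficiency which replaces the Fritz John conditions.

**Theorem 3.1 (Choice of Weights).** *Let $X$ be a normed space, let $\Phi,\Gamma:X\to R^p$ be differentiable, and put $\Phi_\varepsilon=\Phi+\varepsilon\Gamma$. Let $\Phi(\bar x)=0$, $\bar\lambda>0$ and $e^T\bar\lambda=1$. Assume that*

*(a) for $\lambda>0$ and $0\le\varepsilon\le1$, every stationary point of $\lambda^T\Phi_\varepsilon$ minimizes it on $X$;*

*(b) for $(\lambda,\varepsilon)$ near $(\bar\lambda,0)$, the function $\lambda^T\Phi_\varepsilon$ has a stationary point $u(\lambda,\varepsilon)$, continuous in $(\lambda,\varepsilon)$, with $u(\bar\lambda,0)=\bar x$;*

*(c) $\Gamma(u)\geqq0$ and $\Gamma(u)\ne0$ for all $u$ near $\bar x$.*

*Then for some $\lambda>0$ and $\varepsilon\in(0,1]$, a stationary point $u$ of $\lambda^T\Phi_\varepsilon$ satisfies $\Phi_\varepsilon(u)\geqq0$ and $\Phi_\varepsilon(u)\neq0$.*

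*Proof.* Consider the simplex
$$\Delta=\{\lambda:\ \lambda\leqq\bar\lambda,\ e^T\lambda\ge1-\delta\}.$$
Take $\delta\in(0,1)$ so small that, throughout $\Delta\times[0,\delta]$, we have $\lambda>0$ and $u(\lambda,\varepsilon)$ is defined and lies in the neighbourhood in (c). By (a) and (b),
$$d(\lambda,\varepsilon):=\min_X\lambda^T\Phi_\varepsilon=\lambda^T\Phi_\varepsilon(u(\lambda,\varepsilon))$$
is continuous on this compact set. Among the maximizers of $d(\cdot,\varepsilon)$ on $\Delta$, choose $\lambda_\varepsilon$ with the largest sum of coordinates.

We claim that $e^T\lambda_\varepsilon>1-\delta$ for some $\varepsilon\in(0,\delta]$. If not, then along a sequence $\varepsilon\downarrow0$ we have $\lambda_\varepsilon\to\bar\lambda-\alpha$, where $\alpha\geqq0$ and $e^T\alpha=\delta$. In the limit,
$$d(\bar\lambda-\alpha,0)\ge d(\bar\lambda,0)=0,$$
so $\bar x$ minimizes $(\bar\lambda-\alpha)^T\Phi$. Thus $\bar x$ is stationary both for this function and for $\bar\lambda^T\Phi$, and hence for $(\alpha+s\bar\lambda)^T\Phi$, $s>0$. Applying (a) and letting $s\downarrow0$ gives $\alpha^T\Phi\ge0$ on $X$.

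Far along the sequence, $\lambda'=\lambda_\varepsilon+\alpha/2$ belongs to $\Delta$, because each coordinate with $\alpha^i>0$ tends to $\bar\lambda^i-\alpha^i/2$. With $u'=u(\lambda',\varepsilon)$ we obtain
$$d(\lambda',\varepsilon)=\lambda_\varepsilon^T\Phi_\varepsilon(u')+\tfrac12\alpha^T\big(\Phi(u')+\varepsilon\Gamma(u')\big)\ge d(\lambda_\varepsilon,\varepsilon).$$
Since $\lambda'$ has a larger sum than $\lambda_\varepsilon$, this is a contradiction, and the claim follows.

Fix such an $\varepsilon$, and write $\lambda=\lambda_\varepsilon$ and $u=u(\lambda,\varepsilon)$. For each $i$ and all small $s>0$, the claim gives $\lambda-se_i\in\Delta$. Hence, with $u_s=u(\lambda-se_i,\varepsilon)$,
$$d(\lambda,\varepsilon)\ge d(\lambda-se_i,\varepsilon)=\lambda^T\Phi_\varepsilon(u_s)-s\Phi^i_\varepsilon(u_s)\ge d(\lambda,\varepsilon)-s\Phi^i_\varepsilon(u_s).$$
So $\Phi^i_\varepsilon(u_s)\ge0$, and letting $s\downarrow0$ gives $\Phi_\varepsilon(u)\geqq0$. Finally,
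$$\bar\lambda^T\Phi_\varepsilon(u)\ge d(\bar\lambda,0)+\varepsilon\bar\lambda^T\Gamma(u)>0.\qquad∎$$

## 4. Wolfe Type Vector Duality

Let $y:I\to R^m$ be piecewise $C^2$, and let $z=(z^1,\dots,z^p)$ with each $z^i:I\to R^n$ piecewise continuous. Call $(y,z)$ *admissible* if $y\geqq0$ and $z^{iT}B^iz^i\le1$ on $I$ for every $i$. Admissible pairs form a convex set. Put
$$\ell^i=f^i+x^TB^iz^i+y^Tg,\qquad W^i(u;y,z)=\int_I\ell^i[u]\,dt,\qquad L=\sum_{i=1}^p\lambda^i\ell^i .$$
The dual problem of [6] is

**(MWD)** Maximize $W(u;y,z)$ subject to $u\in K$, $(y,z)$ admissible, $\lambda>0$, $e^T\lambda=1$, and
$$\theta:=L_x[u]-DL_{\dot x}[u]+D^2L_{\ddot x}[u]=0. \tag{4.1}$$

Since $u$ has only two derivatives, (4.1) is understood in the sense of distributions. We use its classical integrated form. Set
$$q(t)=L_{\ddot x}[u](t)-\int_a^tL_{\dot x}[u]\,ds+\int_a^t(t-s)L_x[u]\,ds. \tag{4.2}$$
Then $\theta=D^2q$. Integration by parts shows that the derivative of $\lambda^TW(\cdot\,;y,z)$ at $u$ in the direction $h\in K$ is $\int_Iq^T\ddot h\,dt$. Therefore
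$$\text{(4.1) holds}\iff q\text{ is affine in }t\iff u\text{ is stationary for }\lambda^TW(\cdot\,;y,z). \tag{4.3}$$
Stationarity may be tested on any subspace of $K$ which contains the $C^\infty$ functions with compact support in $(a,b)$.

The generalized convexity assumption of [6] is

**(P)** $\lambda^TW(\cdot\,;y,z)$ is pseudoinvex whenever $(u,y,z,\lambda)$ is feasible for (MWD).

**Theorem 4.1 (Weak Duality; see [6, Theorem 4.1]).** *Assume (P). If $x$ is feasible for (VP) and $(u,y,z,\lambda)$ is feasible for (MWD), then*
$$\lambda^TJ(x)\ge\lambda^TW(x;0,z)\ge\lambda^TW(x;y,z)\ge\lambda^TW(u;y,z).$$

*Proof.* The first inequality follows from (2.1), the second from $y^Tg[x]\le0$, and the third from (4.3) and (P). ∎

For the converse theorem, let $(\bar x,\bar y,\bar z,\bar\lambda)$ be feasible for (MWD). To work in complete spaces, fix a partition of $I$ containing the break points of $\bar x,\bar y,\bar z$. Relative to this partition, let

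- $X\subset K$ consist of the trajectories with no other break points;
- $Y$ consist of the piecewise $C^2$ functions $I\to R^m$, with the $C^2$ norm on the pieces;
- $E$ consist of the piecewise continuous functions $I\to R^n$, with the uniform norm;
- $Q=E/\{\text{affine functions}\}$, with quotient map $\pi$.

The operator $D^2$ identifies $Q$ with the space $D^2E$ in which $\theta$ lies. With $z=\bar z$, the left side of (4.1) thus defines a map
$$\psi:X\times Y\times R^p\to Q,\qquad \psi(u,y,\lambda)=\pi q .$$
If $f$ and $g$ are $C^2$, then $\psi$ is $C^1$ by (4.2). Let $\psi'=[\psi_x,\psi_y,\psi_\lambda]$ be its derivative at $(\bar x,\bar y,\bar\lambda)$. The hypotheses are as follows.

**(H₁)** $\psi'$ has closed range.

**(H₂)** $f$ and $g$ are twice continuously differentiable.

**(H₃\*)** If $\beta\in X$ and $\psi_x\beta=0$, then $\beta=0$.

The first two are those of [6], with "(weak\*) closed" read as norm closed. In place of the third, [6] assumes

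**(H₃)** $\big(\beta^T\theta_x-D(\beta^T\theta_{\dot x})+D^2(\beta^T\theta_{\ddot x})\big)\beta=0$ implies $\beta=0$.

In general $\theta$ involves four derivatives of $x$, so the bracket lacks the terms $-D^3(\beta^T\theta_{x^{(3)}})+D^4(\beta^T\theta_{x^{(4)}})$. With them, it is the formal adjoint of the linearization of $\theta$, applied to $\beta$. By the symmetry of the second variation this adjoint is the linearization itself, so the bracket vanishes when $\psi_x\beta=0$. Hence the completed (H₃) implies (H₃\*).

**Lemma 4.1.** *Under (H₁), (H₂) and (H₃\*), the operator $\psi_x:X\to Q$ is an isomorphism.*

*Proof.* By (4.2), $\psi_y$ is bounded for the uniform norm on $Y$, so it is compact by the Arzelà-Ascoli theorem. Also $\psi_\lambda$ has finite rank. Lemma 2.1, applied to $\psi'$ as a map onto its closed range, shows that $[\psi_x,0,0]$ has closed range. Since $\psi_x$ is injective, it is bounded below.

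Differentiating (4.2) gives
$$\psi_xh=\pi(A\ddot h+Ch),\qquad A=L_{\ddot x\ddot x}[\bar x].$$
Here $Ch$ is a sum of terms linear in $h,\dot h$ and of indefinite integrals of terms linear in $h,\dot h,\ddot h$, with piecewise continuous coefficients. Thus $C:X\to E$ is compact, again by Arzelà-Ascoli, and the boundary conditions give $\|Ch\|_\infty\le \mathrm{const}\int_I|\ddot h|\,dt$.

Suppose that a one-sided value $A(t_0)$ annihilates a vector $\xi\neq0$. Take $h_k=\varphi_k\xi$ with $\|\ddot h_k\|_\infty=1$, where the $\varphi_k$ are smooth and their supports shrink to $t_0$ from that side. Then $\psi_xh_k\to0$, contrary to the lower bound. So multiplication by $A$ is invertible on $E$.

Now $D^2:X\to E$ is injective with range $\{w:\int_Iw\,dt=\int_Itw\,dt=0\}$, so it has index $-2n$, while $\pi$ has index $2n$. By Lemma 2.1, $\psi_x$ has index zero. Being injective, it is onto. ∎

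**Theorem 4.2 (Converse Duality).** *Let $(\bar x,\bar y,\bar z,\bar\lambda)$ be efficient for (MWD). Assume (P), and assume (H₁), (H₂) and (H₃\*) in the spaces above. Then $\bar x$ is feasible for (VP), $J(\bar x)=W(\bar x;\bar y,\bar z)$, and $\bar x$ minimizes $\bar\lambda^TJ$ over the feasible set of (VP). In particular, $\bar x$ is efficient for (VP).*

*Proof.* Let $(y,z)$ be an admissible pair with no new break points, such that
$$\Gamma(u):=W(u;y,z)-W(u;\bar y,\bar z)=\gamma(u)\,c$$
for a real functional $\gamma$ and a fixed vector $c\in\{e,e_1,\dots,e_p\}$. We claim that
$$\gamma(\bar x)\le0. \tag{4.4}$$

Suppose that $\gamma(\bar x)>0$, and put $\Phi(u)=W(u;\bar y,\bar z)-W(\bar x;\bar y,\bar z)$ on $X$. For $0\le\varepsilon\le1$, the pair $(y_\varepsilon,z_\varepsilon)=(1-\varepsilon)(\bar y,\bar z)+\varepsilon(y,z)$ is admissible, and
$$\Phi(u)+\varepsilon\Gamma(u)=W(u;y_\varepsilon,z_\varepsilon)-W(\bar x;\bar y,\bar z).$$
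By (4.3), a stationary point $u$ of $\lambda^T(\Phi+\varepsilon\Gamma)$ with $\lambda>0$ gives a feasible point $(u,y_\varepsilon,z_\varepsilon,\lambda/e^T\lambda)$ of (MWD). So condition (a) of Theorem 3.1 follows from (P). Condition (b) follows from Lemma 4.1 and the implicit function theorem, applied to the $C^1$ equation $\pi q=0$ in $(u,\lambda,\varepsilon)$. Condition (c) holds because $\gamma$ is continuous. Theorem 3.1 now produces a feasible point of (MWD) which dominates $(\bar x,\bar y,\bar z,\bar\lambda)$. This contradiction proves (4.4).

We apply (4.4) three times.

1. Replace $\bar y$ by $\bar y+v$, where $v\geqq0$ is $C^\infty$. Then $\int_Iv^Tg[\bar x]\,dt\le0$ for every such $v$, so $g[\bar x]\leqq0$.

2. Replace $\bar y$ by $0$. Then $\int_I\bar y^Tg[\bar x]\,dt\ge0$, so this integral is zero.

3. Replace one $\bar z^i$ by a polynomial $w$ with $w^TB^iw\le1$ on $I$. Then
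$$\int_I\bar x^TB^iw\,dt\le\int_I\bar x^TB^i\bar z^i\,dt.$$
For $r>0$, the continuous function $w_r=\bar x/(\bar x^TB^i\bar x+r)^{1/2}$ satisfies $w_r^TB^iw_r<1$ on $I$. It is therefore a uniform limit of such polynomials, and obeys the same inequality. Letting $r\downarrow0$ and using (2.1), we get
$$\int_I(\bar x^TB^i\bar x)^{1/2}dt=\int_I\bar x^TB^i\bar z^i\,dt.$$

Thus $\bar x$ is feasible and $J(\bar x)=W(\bar x;\bar y,\bar z)$. By Theorem 4.1, $\bar\lambda^TJ(x)\ge\bar\lambda^TJ(\bar x)$ for every feasible $x$. Since $\bar\lambda>0$, the point $\bar x$ is efficient. ∎

**REMARKS.** (i) The competing multipliers above are linear combinations of $\bar y$, $\bar z$ and $C^\infty$ functions. The proof is therefore unchanged if (MWD) requires smoother multipliers.

(ii) Two unjustified steps of the proof in [6] have no counterpart here. Relation (4.23) of that paper is used pointwise, although variation of the constant vector $\lambda$ yields only its integral. Also, the multiplier of the dual objectives is shown to be nonzero and is then used as if all its components were positive.

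The following examples explain the two amendments. In both, $I=[0,1]$, $n=m=1$, $B^i=0$, $\bar z=0$, and the partition is trivial. The functionals $\lambda^TW$ are convex, so (P) holds with $\eta=x-u$.

**Example 4.1 (The printed (H₃) is insufficient).** Let $\kappa>0$ be the minimum of $\int\ddot h^2\big/\int h^2$ over nonzero $h\in H_0^2(0,1)$, that is, the first eigenvalue of the clamped beam. It is attained at a smooth $\varphi\in K$ with $D^4\varphi=\kappa\varphi$. Scale $\varphi$ so that $\max\varphi=2$. Take $p=1$ and
$$f=\tfrac12(\ddot x^2-\kappa x^2),\qquad g=x-1,\qquad\text{so that}\quad\theta=D^4x-\kappa x+y.$$
The objective is a nonnegative quadratic form, and hence convex. Since $x=0$ is feasible, Theorem 4.1 shows that all dual values are at most $0$. The dual feasible point $\bar x=\varphi$, $\bar y=0$ has value $0$ and is therefore efficient. But $\varphi$ is not feasible for (VP).

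Nevertheless, all the printed hypotheses hold. The expression in (H₃) is $-\kappa\beta^2$, and (H₂) is clear. For (H₁), the operator $\psi_x$ has index zero because $A=1$, and its kernel $N$ consists of smooth functions. If $v\in N$ and $\psi_yv=\psi_xh$, then
$$\int_I v^2\,dt=\int_I(\ddot h\ddot v-\kappa hv)\,dt=0.$$
So $\psi_yN$ is a complement of the range of $\psi_x$, and $\psi'$ is onto. The same argument applies to $C^4$ trajectories with $\theta$ valued in $C(I)$. Restoring only the third order term, as is done in [7], does not help, because that term vanishes here.

**Example 4.2 (The space $Q$ cannot be arbitrary).** Let $\rho(t)=t^2(1-t)^2$, $p=2$, and
$$f^1=\tfrac12x^2-x,\qquad f^2=\tfrac12x^2+x,\qquad g=\rho(\rho-x).$$
Equation (4.1) reads $u-\rho y=\lambda^1-\lambda^2$. Letting $t\downarrow0$ gives $\lambda^1=\lambda^2$. Hence $u=\rho y\ge0$ and
$$W^1=-\int_I\big(\tfrac12u^2+(1-\rho)u\big)\,dt,$$
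which is negative unless $u=y=0$. Thus $\bar x=\bar y=0$, $\bar\lambda=(\frac12,\frac12)$ is efficient for (MWD), while $\bar x$ is not feasible for (VP).

The expression in (H₃), completed or not, is $\beta^2$. If $\theta$ is regarded as a map into $C^2(I)$, then the range of its derivative contains the closed subspace $X$ of codimension four, and so is closed. With that target space, all the hypotheses hold and the conclusion fails.

## 5. Related Problems

The order of the derivatives matters only in (4.2), (4.3) and Lemma 4.1, so the proof carries over to two related problems.

Suppose first that $f$ and $g$ do not involve $\ddot x$, and that only $x(a)=x(b)=0$ is imposed. Use continuous, piecewise $C^1$ trajectories with norm $\|x\|_\infty+\|\dot x\|_\infty$, and put
$$q=L_{\dot x}[u]-\int_a^tL_x[u]\,ds,\qquad Q=E/\{\text{constants}\}.$$
The proof of Lemma 4.1 holds with $\dot h$, $L_{\dot x\dot x}$, $D$ and $n$ in place of $\ddot h$, $L_{\ddot x\ddot x}$, $D^2$ and $2n$. Theorem 4.2 follows under the corresponding hypotheses.

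Next consider the static problem of minimizing $\big(f^i(x)+(x^TB^ix)^{1/2}\big)_{i=1}^p$ subject to $g(x)\leqq0$. Here $X=Q=R^n$, (H₁) is automatic, and Lemma 4.1 is trivial. For $C^2$ data satisfying (P), an efficient solution of the Wolfe dual at which $L_{xx}$ is nonsingular therefore gives an efficient primal solution with the same objective values.

## 6. Conclusion

With its nondegeneracy hypothesis completed and its target space specified, the Wolfe type converse duality theorem of [6] reduces to the inequality (4.4). Primal feasibility, complementary slackness and equality in the square root terms are three instances of that inequality. The dual problem needs no multipliers of its own, so their existence, regularity and positivity do not have to be established.
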